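# Low-Rank Adapters For Flat Minima Under Gaussian Noise Injection, With Tight Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat minima are weights whose loss stays small under noise injection. They are usually studied for their generalization. This paper relates them to low-rank fine-tuning. Add one sample $U$ of Gaussian noise with entrywise variance $\sigma^2$ to a pretrained weight matrix, and freeze it. Given any update $\Delta$ independent of $U$, our algorithm computes an adapter $S$, depending on $U$, of rank at most $\sqrt2\|\Delta\|_F/\sigma+3$, such that $U+S$ has exactly the distribution of $U+\Delta$. Hence, for every architecture and loss, the expected loss of the adapted noisy network equals the noise stability objective at the fully fine-tuned weights. A refined rank bound is optimal for every $\Delta$, up to multiplicative and additive constants.

For an arbitrary posterior smoothed by Gaussian noise, we prove that an adapter exists whose expected rank is of order at most the square root of the KL divergence to an isotropic Gaussian prior, up to a logarithm in the smoothing scale. We also prove a concentration inequality for the rank metric: a measurable function of a Gaussian matrix with $d$ entries that changes by at most one under rank-one updates has variance $O(\log d)$. This order is optimal.

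## 1. Introduction

Two empirical facts shape how pretrained networks are fine-tuned. First, good solutions tolerate noise in their weights, and this tolerance gives generalization bounds [1, 14]. Ju, Li and Zhang [15] turn it into a training objective,

$$F(W):=\mathop{\mathbb E}_{U\sim\mathcal P}\big[f(W+U)\big],\tag{1}$$

where $f$ is the loss and $\mathcal P$ is the noise distribution. They motivate (1) by a generalization measure proportional to $\sum_l\|\Delta_l\|_F\sqrt{\operatorname{Tr}[\mathbf H_l]}$, where $\Delta_l$ is the update to layer $l$ and $\mathbf H_l$ is its Hessian block. Second, updates of small rank, known as LoRA adapters, are often enough [11], although full fine-tuning produces updates of high rank [2].

Existing explanations of the second fact use the structure of the model. Jang et al. [13] show that rank $O(\sqrt N)$ suffices for $N$ examples when the network is linearized. Zeng and Lee [22] treat nonlinear networks, but their exact representation needs full rank when the target is as deep as the model. Arora et al. [1] compress networks under several layerwise stability conditions. Havasi et al. [10] encode a posterior sample of any model in few bits, but the decoded update has full rank.

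We ask whether a small value of (1) is, by itself, enough for low-rank adaptation. Some noise must then remain in the model, because $F$ ignores the values of $f$ on the null set of low-rank updates. We therefore inject Gaussian noise once into the pretrained weights and freeze it. Perturbing pretrained weights once has been used in practice [21].

Our main result is that the frozen noise can absorb almost all of the rank of an update. An adapter of rank $O(1+\|\Delta\|_F/\sigma)$ reproduces the exact distribution of the noise-injected, fully fine-tuned network. The algorithm never evaluates $f$. We determine the optimal rank for every $\Delta$ up to constants, and the lower bound uses a convex loss. Under a uniform bound on the Hessian trace, the total rank is controlled by the same form of expression that motivates (1).

From a technical standpoint, these are transportation inequalities for the rank metric. Such inequalities are classical for the Hamming and Euclidean metrics [17, 19]. For functions of an $n\times n$ random matrix that are Lipschitz in rank, the general variance bounds we know are of order $n$ for independent rows [4, 9] and $n\log n$ for Haar matrices [5]. For Gaussian matrices, we obtain the optimal order $\log n$. Our construction uses the planar Gaussian-preserving walk of Chewi et al. [6], which builds on Liu et al. [16]. Those walks were designed for online vector balancing. The new step is to use one to hide the off-diagonal part of a rank-two matrix.

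**Notations:** Weights are tuples $W=(W_1,\dots,W_L)$ of matrices with $d\ge2$ entries in total. The pretrained weights are $W^0$. The symbol $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. Let $\operatorname{rk}(W)=\max_l\operatorname{rank}(W_l)$. A Borel function $g$ is *rank-Lipschitz* if $|g(X)-g(Y)|\le\operatorname{rk}(X-Y)$ for all $X,Y$. Throughout, $Z\sim N(0,\mathrm{Id}_d)$. Under $\mathcal P$, all entries are independent, and those of layer $l$ are $N(0,\sigma_l^2)$ with $\sigma_l>0$.

## 2. Algorithm

The algorithm combines two observations: (1) a planar Gaussian can be moved by a step of prescribed length without changing its law, and (2) a diagonal matrix has rank-two completions whose off-diagonal parts are sequences of such steps.

**Lemma 1 (Chewi et al. [6])** *For $0<\theta\le2$, there is an explicit randomized map $\mathrm{Step}(\cdot,\theta)$ from $\mathbb R^2$ to the unit circle with the following property. If $x\sim N(0,\mathrm{Id}_2)$, then $x+\theta\,\mathrm{Step}(x,\theta)\sim N(0,\mathrm{Id}_2)$.*

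The map and its proof are given in App. C.1.

For the second observation, split $2q\times2q$ matrices into $2\times2$ blocks. Let $D$ be diagonal with positive diagonal entries. Denote its diagonal blocks by $D_1,\dots,D_q$, and let $b_j=\|D_j\|$. Given planar rotations $R_1,\dots,R_q$, define $T$ by its blocks

$$T_{ij}=\Big(\tfrac1{\sqrt{b_i}}D_iR_i\Big)\Big(\sqrt{b_j}\,R_j\Big)^{\!\top}.\tag{2}$$

This is a product of a $2q\times2$ matrix and a $2\times2q$ matrix. For every choice of rotations,

$$\operatorname{rank}(T)\le2,\qquad T_{jj}=D_j,\qquad\|T_{ij}\|^2=b_ib_j .$$

Let $\mathrm{hook}_j(X)$ be the vector formed by the blocks $X_{ij}$ and $X_{ji}$ with $i<j$. The hooks partition the off-diagonal blocks. Fix $R_1,\dots,R_{j-1}$ and write

$$R_j=R(\omega):=\begin{pmatrix}\omega_1&-\omega_2\\ \omega_2&\omega_1\end{pmatrix}.$$

Then $\mathrm{hook}_j(T)$ is linear in $\omega$ and has constant norm on the unit circle. Therefore, for $j\ge2$,

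$$\mathrm{hook}_j(T)=\theta_jE_j\,\omega,\qquad\theta_j^2=2b_j\sum_{i<j}b_i,\tag{3}$$

where $E_j$ has two orthonormal columns and is determined by $R_1,\dots,R_{j-1}$. Algorithm 1 chooses each $\omega$ by Lemma 1.

---

**Algorithm 1 Low-Rank Conversion**

**Input:** An update $\Delta\in\mathbb R^{m\times n}$ of rank $r$, a noise matrix $U$, a noise level $\sigma$

**Parameters:** An integer $0\le p\le r$ with $r-p=2q$ even, number of rounds $k$

**Output:** An adapter $S$ of rank at most $p+2k$

1. By an SVD, write $\Delta=\Delta_{\rm top}+O_1\Sigma O_2^\top$. Here $\Delta_{\rm top}$ carries the $p$ largest singular values, and $\Sigma$ lists the other $2q$ in decreasing order. If $q=0$, return $\Delta$.
2. Set $S\leftarrow\Delta_{\rm top}$, $X\leftarrow O_1^\top UO_2/\sigma$, and $D\leftarrow\Sigma/(k\sigma)$.
3. Repeat $k$ times, with fresh randomness:
   - Set $R_1\leftarrow\mathrm{Id}_2$. For $j=2,\dots,q$, set $R_j\leftarrow R\big(\mathrm{Step}(E_j^\top\mathrm{hook}_j(X),\theta_j)\big)$.
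   - Form $T$ by Eq. (2). Set $X\leftarrow X+T-D$ and $S\leftarrow S+\sigma O_1TO_2^\top$.

---

Apart from the SVD and the changes of basis, each round takes $O(q^2)$ operations on real numbers.

## 3. Main Results

For a matrix $\Delta$ with singular values $s_1\ge s_2\ge\cdots$, define

$$\kappa=\kappa_\sigma(\Delta):=\max_j\ \min\Big\{j,\ \frac{\sqrt j\,s_j}{\sigma}\Big\}.\tag{4}$$

Since $js_j^2\le\|\Delta\|^2$, we have $\kappa\le\|\Delta\|/\sigma$.

**Theorem 2** *Let $\Delta\in\mathbb R^{m\times n}$ be fixed, and let $U$ have independent $N(0,\sigma^2)$ entries. There are explicit $p$ and $k$ for which Algorithm 1 returns $S$ such that $U+S$ has the same distribution as $U+\Delta$, and*

$$\operatorname{rank}(S)\le\min\Big\{3\kappa,\ \frac{\sqrt2\,\|\Delta\|}{\sigma}\Big\}+3\quad\text{with probability one.}\tag{5}$$

Apply the algorithm independently to each layer of $\Delta=W-W^0$, with $U\sim\mathcal P$. For every measurable loss for which $F(W)$ is defined,

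$$\mathbb E\big[f(W^0+U+S)\big]=F(W).\tag{6}$$

The weights $W$ may depend on the training data, provided they are independent of the frozen noise $U$. The same $U$ can serve any number of tasks. For a square layer, (5) is far below full rank once the root-mean-square entry of $\Delta$ is far below $\sigma$.

**Example 1** *Let $\Delta=\sigma\sqrt{K/n}\,\mathrm{Id}_n$ with $1\ll K\le n$. Theorem 2 gives rank $O(\sqrt K)$. An adapter independent of $U$ needs rank $\Omega(K)$ even to come within total variation distance $1/2$.*

*To see this, note that $\operatorname{Tr}[U]$ has standard deviation $\sigma\sqrt n$. The trace therefore detects any $S$ with $\operatorname{Tr}[S]<\frac12\sigma\sqrt{Kn}$. Any other $S$ of rank $k$ has $\|S\|^2\ge\sigma^2Kn/(4k)$. Given $S$, the variable $\|U+S\|^2$ has mean $\sigma^2n^2+\|S\|^2$ and variance $2\sigma^4n^2+4\sigma^2\|S\|^2$. For $k\ll K$, Chebyshev's inequality separates it from $\|U+\Delta\|^2$.*

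Next, we show that $\kappa$ is the right quantity for every update. This holds even if the adapter may depend on the loss and only has to make that loss small.

**Theorem 3** *Let $\Delta\ne0$ and $U$ be as in Theorem 2. There is a nonnegative, convex, Lipschitz loss $f$ such that, with probability at least $1-e^{-2\kappa}-2e^{-\kappa^2/32}$,*

$$f(W^0+U+\Delta)=0\quad\text{and}\quad f(W^0+U+S)\ge1\ \text{ for all }S\text{ with }\operatorname{rank}(S)\le\frac{\kappa}{36}.$$

The quantity $\|\Delta\|^2/(2\sigma^2)$ is the KL divergence in the PAC-Bayes bound for objective (1). The square-root relation between rank and KL divergence extends to all smoothed posteriors.

**Theorem 4** *Let $\rho,\sigma>0$, and let $\mathcal Q$ be any distribution on weights with $K=\mathrm{KL}\big(\mathcal Q\,\|\,N(W^0,\rho^2\mathrm{Id}_d)\big)<\infty$. There is a joint distribution of $U\sim N(0,(\rho^2+\sigma^2)\mathrm{Id}_d)$ and $S$ such that $W^0+U+S$ has law $\mathcal Q*N(0,\sigma^2\mathrm{Id}_d)$, and*

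$$\mathbb E[\operatorname{rk}(S)]\le\sqrt{60\,K\log(1+\rho^2/\sigma^2)}.\tag{7}$$

If $f$ is $G$-Lipschitz, taking $\sigma=\epsilon/(G\sqrt d)$ changes the expected loss under $\mathcal Q$ by at most $\epsilon$. Thus $G$, $d$ and $1/\epsilon$ enter (7) only through the logarithm. Theorem 4 is an existence statement. Our last result needs no smoothing.

**Theorem 5** *For every rank-Lipschitz $g$ and every $t>0$,*

$$\Pr\big[\,|g(Z)-\mathbb E g(Z)|>t+6\,\big]\le9\exp\Big(-\frac{t^2}{300\,(t+\log d)}\Big).\tag{8}$$

*In particular, $\operatorname{var}[g(Z)]=O(\log d)$.*

The order $\log d$ is attained, and the logarithm in (7) cannot be replaced by a constant. See Sec. B.2.

## 4. Applications

We first express the rank through the Hessian trace. We also show that convex losses, such as those of linearized networks, need no frozen noise.

**Corollary 6** *Fix weights $W$ and let $\Delta=W-W^0$.*

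*(a) Suppose $f$ is twice continuously differentiable, has a Lipschitz gradient, and satisfies $\operatorname{Tr}[\mathbf H_l]\le\alpha_l$ on all of $\mathbb R^d$, where $\alpha_l>0$. Given $\epsilon>0$, set $\sigma_l^2=2\epsilon/(L\alpha_l)$. Then Algorithm 1 gives $\mathbb E[f(W^0+U+S)]\le f(W)+\epsilon$, with*

$$\sum_{l=1}^L\operatorname{rank}(S_l)\le\sqrt{\frac L\epsilon}\,\sum_{l=1}^L\|\Delta_l\|\sqrt{\alpha_l}+3L .$$

*(b) Suppose $f$ is convex and $F(W)$ is finite. Then there is a random $S$ with $\operatorname{rank}(S_l)\le2\sqrt2\|\Delta_l\|/\sigma_l+3$ for all $l$, and $\mathbb E[f(W^0+S)]\le F(W)$.*

**Proof** For (a), Gaussian integration by parts gives

$$\frac{d}{du}\mathbb E f(W+\sqrt u\,U)\le\frac12\sum_l\sigma_l^2\alpha_l=\epsilon.$$

Hence $F(W)\le f(W)+\epsilon$. Now apply Eqs. (5) and (6).

For (b), run the algorithm on the noise $U/2$. Then $U/2+S=\Delta+U'/2$ for some $U'\sim\mathcal P$, so

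$$W^0+S=\tfrac12(W+U')+\tfrac12(W-U).$$

Convexity and the symmetry of $\mathcal P$ give the claim. ■

The second application concerns spectra. It covers, for example, the singular values of a noise-injected deep linear network with arbitrary pretrained weights.

**Corollary 7** *Let $M(Z)$ be a symmetric matrix given by a sum of products of fixed matrices and the factors $Z_l$ and $Z_l^\top$. Suppose the Gaussian factors occur $a\ge1$ times in total. For every $x\in\mathbb R$, the number of eigenvalues of $M(Z)$ above $x$ has variance $O(a^2\log d)$, with an absolute constant.*

**Proof** Replacing one factor at a time gives $\operatorname{rank}(M(X)-M(Y))\le a\operatorname{rk}(X-Y)$. By interlacing, the count divided by $a$ is rank-Lipschitz. Apply Theorem 5. ■

Local laws also locate the eigenvalues of such polynomials, but they require regularity conditions [8]. Corollary 7 controls only fluctuations, and it puts no condition on the fixed matrices or on $x$.

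We report no experiments. Algorithm 1 converts a given update, and we do not prove that gradient descent on the adapter finds an equally good one. We also leave open whether (8) holds with $t+\log d$ replaced by $O(\log d)$.

## Appendix A. Upper Bound

### A.1. The Exact Coupling

We begin with a single round of Algorithm 1.

**Lemma 8** *Let $X$ be a standard Gaussian $2q\times2q$ matrix. Suppose that*

$$b_j\sum_{i<j}b_i\le2\quad\text{for all }j.\tag{9}$$

*Then the matrix $T$ built in one round makes $X+T-D$ standard Gaussian.*

The proof is in App. C.2.

**Proof of Theorem 2** If $q=0$, then $S=\Delta$ has rank $p$, and the distributions agree. Otherwise, suppose that $p$ and $k$ satisfy (9). Let $X^{(0)}$ and $X^{(k)}$ be the first and last values of $X$. By Lemma 8 and induction, $X^{(k)}$ is standard Gaussian. The $k$ matrices $T$ sum to $X^{(k)}-X^{(0)}+kD$. Therefore,

$$U+S=\Delta+\big(U-O_1O_1^\top UO_2O_2^\top\big)+\sigma O_1X^{(k)}O_2^\top .$$

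The term in parentheses is independent of $X^{(0)}$ and of the algorithm's randomness, so it is independent of $X^{(k)}$. Replacing $X^{(k)}$ by $X^{(0)}$ thus preserves the law of the right-hand side. After this replacement, it equals $\Delta+U$.

It remains to choose $p$ and $k$. We take the better of two choices.

*First choice.* Let $p\in\{0,1\}$ have the parity of $r$, and let $k=\lceil\|\Delta\|/(\sqrt2\sigma)\rceil$. The $b_j$ are nonincreasing, so

$$b_j\sum_{i<j}b_i\le\sum_ib_i^2\le\frac{\|\Delta\|^2}{k^2\sigma^2}\le2 .$$

The rank is at most $1+2k\le\sqrt2\|\Delta\|/\sigma+3$.

*Second choice.* Let $p\in\{\lfloor\kappa\rfloor,\lfloor\kappa\rfloor+1\}$ have the parity of $r$, and let $k=\lceil\kappa\rceil$. Since $\kappa\le r$, we have $p\le r$.

For $j>\kappa$, Eq. (4) forces $s_j\le\sigma\kappa/\sqrt j$. Thus the $i$-th diagonal entry of $D$ is at most $(p+i)^{-1/2}\le i^{-1/2}$. This gives $b_j\le(j-\frac12)^{-1/2}$. By convexity of $x^{-1/2}$,

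$$\sum_{i<j}b_i\le\int_0^{j-1}x^{-1/2}\,dx=2\sqrt{j-1}.$$

So (9) holds, and the rank is at most $p+2k\le3\kappa+3$. ■

### A.2. General Posteriors and Concentration

A rank-Lipschitz function is bounded, because $|g(X)-g(0)|\le\operatorname{rk}(X)\le\sqrt d$. Its noise-injected version

$$g_u(X):=\mathbb E\big[g(X+\sqrt u\,Z)\big]$$

is therefore smooth for $u>0$. Theorem 2 implies that $g_u$ is Lipschitz in the *Euclidean* norm, with a dimension-free constant.

**Lemma 9** *If $g$ is rank-Lipschitz, then $\|\nabla g_u(X)\|^2\le30/u$ for all $X$ and $u>0$. Moreover, for all $\rho,\sigma>0$ and $\lambda\in\mathbb R$,*

$$\log\mathbb E\exp\Big(\lambda\big(g_{\sigma^2}(\rho Z)-g_{\rho^2+\sigma^2}(0)\big)\Big)\le15\lambda^2\log(1+\rho^2/\sigma^2).\tag{10}$$

The bound (10) diverges as $\sigma\to0$. The next lemma lets us stop at a polynomially small scale.

**Lemma 10** *If $g$ is rank-Lipschitz and $0<\epsilon\le1$, there is a function $h$ such that*

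$$|g-g_{\epsilon^4}|\le2+|h|\ \text{ pointwise},\qquad\big(\mathbb E[h(Z)^2]\big)^{1/2}\le\tfrac52\,d\epsilon .$$

These lemmas are proved in Apps. C.3 and C.4. We pass from (10) to a coupling by the argument of Bobkov and Götze [3].

**Proof of Theorem 4** By translation, assume $W^0=0$. Let $\mu=\mathcal Q*N(0,\sigma^2\mathrm{Id}_d)$ and $\nu=N(0,(\rho^2+\sigma^2)\mathrm{Id}_d)$. For rank-Lipschitz $g$ and $\lambda>0$, the Donsker–Varadhan inequality and Eq. (10) give

$$\int g\,d\mu-\int g\,d\nu=\mathop{\mathbb E}_{X\sim\mathcal Q}[g_{\sigma^2}(X)]-g_{\rho^2+\sigma^2}(0)\le\frac K\lambda+15\lambda\log(1+\rho^2/\sigma^2).$$

The infimum over $\lambda$ is the right-hand side of (7).

The cost $\operatorname{rk}(X-Y)$ is nonnegative and lower semicontinuous. By Kantorovich duality [20, Theorems 4.1 and 5.10], its least expected value over couplings of $\mu$ and $\nu$ is attained. This value equals the supremum of $\int\phi\,d\mu-\int\psi\,d\nu$ over bounded continuous $\phi,\psi$ with $\phi(X)-\psi(Y)\le\operatorname{rk}(X-Y)$.

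Given such a pair, put

$$g(X)=\inf_V\{\psi(X+V)+\operatorname{rk}(V)\}.$$

This is an infimum of continuous functions, so it is Borel. It is rank-Lipschitz by subadditivity of rank, and $\phi\le g\le\psi$. Hence the optimal cost is at most the right-hand side of (7). Take an optimal pair $(Y,U)$ with $Y\sim\mu$ and $U\sim\nu$, and set $S=Y-U$. ■

**Proof of Theorem 5** For $t<1$, the bound exceeds one. For $t\ge1$, let $\epsilon=e^{-t}/d$. Lemma 10 gives

$$|\mathbb Eg(Z)-\mathbb Eg_{\epsilon^4}(Z)|\le2+\tfrac52e^{-1}<3,\qquad\Pr\big[|g(Z)-g_{\epsilon^4}(Z)|>3\big]\le7e^{-2t}.$$

Apply Eq. (10) with $\rho=1$ and $\sigma=\epsilon^2$. Since $\log(1+\epsilon^{-4})\le5(t+\log d)$, a Chernoff bound gives

$$\Pr\big[|g_{\epsilon^4}(Z)-\mathbb Eg_{\epsilon^4}(Z)|>t\big]\le2\exp\Big(-\frac{t^2}{300(t+\log d)}\Big).$$

A union bound proves (8). Integrating the tail gives the variance bound. ■

## Appendix B. Lower Bound

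### B.1. A Convex Example

The update $\Delta$ raises all eigenvalues of a suitable symmetric matrix. A low-rank adapter can only shift their indices by its rank. We build a loss that measures this difference.

**Proof of Theorem 3** Let $j$ attain the maximum in (4), so that $j\ge\kappa$. Let $V_1$ and $V_2$ contain the top $j$ left and right singular vectors of $\Delta$. Define

$$M(Y)=\frac{V_1^\top YV_2+V_2^\top Y^\top V_1}{2\sigma\sqrt j},\qquad\phi(Y)=\sum_{i=1}^j\min\{\lambda_i(M(Y)),5\},$$

with eigenvalues in decreasing order. The function $\phi$ is concave, being the trace of a concave function of $M(Y)$. It is $1/\sigma$-Lipschitz by the Hoffman–Wielandt and Cauchy–Schwarz inequalities. Let $\bar\phi=\mathbb E\phi(U)$, and set

$$f(W^0+Y)=\max\Big\{0,\ 3-\frac4\kappa\big(\phi(Y)-\bar\phi\big)\Big\}.$$

This loss is nonnegative, convex and Lipschitz.

Consider the event that $\|M(U)\|_{\rm op}\le4$ and $|\phi(U)-\bar\phi|\le\kappa/4$. A standard Gaussian $j\times j$ matrix has spectral norm above $2\sqrt j+t$ with probability at most $e^{-t^2/2}$ [7, Theorem II.13]. Together with Gaussian concentration for $\phi$, this shows that the event fails with probability at most $e^{-2j}+2e^{-\kappa^2/32}$. We now work on this event, where $\phi(U)=\sum_i\lambda_i(M(U))$.

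By the choice of $j$, we have $M(\Delta)\succeq(\kappa/j)\,\mathrm{Id}_j$ and $\kappa/j\le1$. Weyl's inequality gives

$$\phi(U+\Delta)\ge\phi(U)+\kappa\ge\bar\phi+\tfrac34\kappa .$$

Hence $f(W^0+U+\Delta)=0$.

Now let $S$ have rank $k\le\kappa/36$. The quadratic form of $M(S)$ vanishes on the kernel of $V_1^\top SV_2$, which has codimension at most $k$. By the Courant–Fischer theorem, $\lambda_{i+k}(M(U+S))\le\lambda_i(M(U))$ for $i\le j-k$. Therefore,

$$\phi(U+S)\le5k+\sum_{i\le j-k}\lambda_i(M(U))\le\phi(U)+9k\le\bar\phi+\tfrac12\kappa .$$

Hence $f(W^0+U+S)\ge1$. ■

This also shows that the factor $\sqrt K$ in Theorem 4 is necessary. Take $\rho=\sigma$ and $\mathcal Q=N(W^0+\Delta,\rho^2\mathrm{Id})$, with $\Delta$ a multiple of $\mathrm{Id}_n$. At noise level $\sqrt2\rho$, we have $\kappa=\min\{n,\sqrt K\}$. When $\kappa$ is large, Theorem 3 forces every coupling to have rank above $\kappa/36$ with probability close to one.

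### B.2. A Nonconvex Example

For $X\in\mathbb R^{n\times n}$, let $g(X)$ count the positive eigenvalues of $X+X^\top$. The Courant–Fischer argument above shows that $g$ is rank-Lipschitz. By symmetry, $\mathbb Eg(Z)=n/2$.

The central limit theorem for bulk eigenvalues of the Gaussian orthogonal ensemble [18] implies that $(g(Z)-n/2)/\sqrt{\log n}$ converges in law to a nondegenerate centered Gaussian. Hence $\operatorname{var}[g(Z)]=\Omega(\log n)$, which matches Theorem 5.

Next, let $\mathcal Q$ be the law of $Z$ conditioned on $g(Z)\ge n/2+\sqrt{\log n}$. For large $n$, this event has probability bounded away from zero, so $K=O(1)$ for $\rho=1$ and $W^0=0$. As $\sigma\to0$, the two laws coupled in Theorem 4 converge in total variation to $\mathcal Q$ and $N(0,\mathrm{Id})$. For small enough $\sigma$, every coupling therefore has expected rank at least $\frac12\sqrt{\log n}$. So the logarithm in (7) cannot be replaced by a constant.

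### B.3. Extensions

The adapted network can itself be made flat. Freeze only half of the noise variance, and apply Theorem 2 at level $\sigma/\sqrt2$. Adding fresh noise of variance $\sigma^2/2$ to the adapted weights then gives expected loss exactly $F(W)$.

Theorem 2 also covers noise of the form $AZB$ with $A$ and $B$ invertible. Apply it to $A^{-1}\Delta B^{-1}$ with $\sigma=1$, and transform back.

It does not extend to every symmetric noise distribution. Suppose $U$ has entries $\pm1$ and $\Delta=\pi\,\mathrm{Id}_n$. In any exact coupling, $S-\Delta$ is an integer matrix. Since $\pi$ is transcendental, $S$ has full rank.

## Appendix C. Proofs for Technical Lemmas

### C.1. Proof of Lemma 1

The radius $r=\|x\|$ has density $p(r)=re^{-r^2/2}$. We ignore the null event $x=0$. If $r<\theta$, set $r'=\theta-r$ with probability $\min\{1,p(\theta-r)/p(r)\}$. In all other cases, set $r'=r$. This is a Metropolis step for a reflection of $(0,\theta)$, so $r'$ also has density $p$.

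If $r\le\theta/2$, the reflection is always accepted. Indeed, writing $r=\frac\theta2(1-y)$ with $0\le y<1$,

$$\log\frac{p(\theta-r)}{p(r)}=\log\frac{1+y}{1-y}-\frac{\theta^2y}{2}\ge2y-\frac{\theta^2y}2\ge0 .$$

Thus $|r-r'|\le\theta\le r+r'$ in every case. The circle of radius $\theta$ about $x$ therefore meets the circle of radius $r'$ about the origin, in one or two points. Choose $x'$ uniformly among them, and return $(x'-x)/\theta$.

This rule commutes with rotations, so the law of $x'$ is rotation invariant. Its radius has density $p$. Hence $x'\sim N(0,\mathrm{Id}_2)$. ■

### C.2. Proof of Lemma 8

Let $Y=X+T-D$. Since $T_{jj}=D_j$, the diagonal blocks of $Y$ are those of $X$.

Fix $j\ge2$. Condition on all diagonal blocks of $X$, its hooks before $j$, and $R_1,\dots,R_{j-1}$. This fixes $E_j$, the diagonal blocks of $Y$, and the hooks of $Y$ before $j$. The vector $\mathrm{hook}_j(X)$ remains standard Gaussian.

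Let $x=E_j^\top\mathrm{hook}_j(X)$. By Eq. (3),

$$\mathrm{hook}_j(Y)=E_j\big(x+\theta_j\,\mathrm{Step}(x,\theta_j)\big)+(\mathrm{Id}-E_jE_j^\top)\,\mathrm{hook}_j(X).$$

The two terms are conditionally independent. Condition (9) gives $\theta_j\le2$, so Lemma 1 shows that the first term has the law of $E_jx$. Thus $\mathrm{hook}_j(Y)$ is conditionally standard Gaussian. By induction on $j$, the diagonal blocks and the hooks of $Y$ are independent and standard Gaussian. ■

### C.3. Proof of Lemma 9

Let $v=u/2$. Apply Theorem 2 independently to each layer, with noise $\sqrt v\,Z$. For any $X$ and $\Delta$,

$$|g_v(X+\Delta)-g_v(X)|=\big|\mathbb E\big[g(X+\sqrt vZ+S)-g(X+\sqrt vZ)\big]\big|\le\frac{\sqrt2\|\Delta\|}{\sqrt v}+3 .$$

Fix a unit vector $e$, and write $Z=\zeta e+Z^\perp$ with $\zeta\sim N(0,1)$ independent of $Z^\perp$. Since $g_u=(g_v)_v$, differentiating the Gaussian density gives

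$$\langle\nabla g_u(X),e\rangle=\frac1{\sqrt v}\,\mathbb E\Big[\zeta\Big(g_v(X+\sqrt vZ^\perp+\sqrt v\,\zeta e)-g_v(X+\sqrt vZ^\perp)\Big)\Big].$$

The subtracted term contributes zero, because it is independent of $\zeta$. Hence

$$\|\nabla g_u(X)\|^2\le\frac1v\Big(\mathbb E\big[\sqrt2\,\zeta^2+3|\zeta|\big]\Big)^2=\frac2u\Big(\sqrt2+3\sqrt{2/\pi}\Big)^2\le\frac{30}u .$$

For Eq. (10), we use the Brownian martingale method for Gaussian concentration [12]. Let $\beta_s$ be standard Brownian motion in $\mathbb R^d$, and set

$$M_s=g_{\rho^2+\sigma^2-s}(\beta_s),\qquad0\le s\le\rho^2.$$

By Itô's formula and the heat equation, $M$ is a continuous martingale. Its quadratic variation satisfies

$$\langle M\rangle_{\rho^2}\le\int_0^{\rho^2}\frac{30\,ds}{\rho^2+\sigma^2-s}=30\log(1+\rho^2/\sigma^2).$$

The process $\exp\big(\lambda(M_s-M_0)-\lambda^2\langle M\rangle_s/2\big)$ has expectation at most one. Taking $s=\rho^2$ proves (10). ■

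### C.4. Proof of Lemma 10

Subtract a constant so that $g(0)=0$ and $|g|\le\sqrt d$. Let $V=(a_lc_l^\top)_{l\le L}$, where the $a_l$ and $c_l$ are standard Gaussian vectors, independent of each other and of $Z$. Then $\operatorname{rk}(V)\le1$ and $\mathbb E\|V\|^2=d$. Define

$$(\mathcal Dg)(X)=\mathbb E\big[g(X+\epsilon V)-g(X+\epsilon V+\epsilon^2Z)\big],\qquad h=\mathcal Dg .$$

Removing $\epsilon V$ changes each of the two terms by at most one. Hence $|g-g_{\epsilon^4}|\le2+|h|$.

We first bound $\mathcal D$ on $L^2$ of Lebesgue measure. Its Fourier multiplier at $\xi=(\xi_l)_{l\le L}$ is

$$\Big(1-e^{-\epsilon^4\|\xi\|^2/2}\Big)\prod_l\det\big(\mathrm{Id}+\epsilon^2\xi_l^\top\xi_l\big)^{-1/2}\le\frac{\epsilon^2\|\xi\|}{\sqrt{1+\epsilon^2\|\xi\|^2}}\le\epsilon .$$

Let $w$ be the square root of the standard Gaussian density. By Plancherel's theorem,

$$\|\mathcal D(wg)\|_{L^2}\le\epsilon\|wg\|_{L^2}\le\epsilon\sqrt d .$$

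Next, we move $w$ outside the operator. For any shift $Y$,

$$\|w(\cdot+Y)-w\|_{L^2}^2=2\big(1-e^{-\|Y\|^2/8}\big)\le\|Y\|^2/4 .$$

Using $|g|\le\sqrt d$ and Minkowski's inequality, we obtain

$$\|w\,\mathcal Dg-\mathcal D(wg)\|_{L^2}\le\frac{\sqrt d}2\Big(\mathbb E\|\epsilon V\|+\mathbb E\|\epsilon V+\epsilon^2Z\|\Big)\le\tfrac32\,d\epsilon .$$

Therefore $\big(\mathbb E[h(Z)^2]\big)^{1/2}=\|w\,\mathcal Dg\|_{L^2}\le\frac52d\epsilon$. ■
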